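\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz,hyperref}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\id}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\Cond}{\mathrm{Cond}}
\newcommand{\Tre}{\mathrm{Tre}}
\newcommand{\iso}{\mathfrak{S}_{\mathrm{iso}}}

\title{A sharp communication threshold for randomness\\ from two interacting Santha--Vazirani processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sandfuchs, Ferradini and Renner showed that uniform randomness can be extracted from two causally independent quantum processes, and asked whether some communication between rounds can be tolerated. We answer this for two possibly entangled quantum Santha--Vazirani sources of bias $0<\mu<\frac12$, joined by links of fixed rate. Let $h$ be the binary entropy of $\frac12+\mu$, and count a qubit as two bits. If one link carries more than $h$ bits per round and the other has positive rate, then not even one bit can be extracted with vanishing error. If both links carry less than $h$, or one is absent, then any rate below the optimum of $2h$ bits per round can be extracted with vanishing error, relative to quantum side information held outside the laboratories and links. We also show that for unlimited links with a delay of $\ell$ rounds, the optimal error of long runs is $2^{-\Theta(\ell)}$, independently of their length.
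\end{abstract}

\section{Introduction}

Alice and Bob each operate an imperfect random number generator that emits one bit per round. The devices may have quantum memories, entangled with each other and with an adversary. All we trust is that no bit can be predicted with probability above $\frac12+\mu$ from anything that existed before it was produced. A user collects both strings and wants to turn them into uniform bits by applying a fixed function.

Sandfuchs, Ferradini and Renner \cite{SFR} introduced such devices under the name \emph{quantum Santha--Vazirani (SV) sources}. They proved that extraction from two sufficiently random processes is possible if neither can influence the other during the entire run. This is a demanding assumption. Shielding is never perfect, and spacelike separation lasts only for the time light needs to travel between the laboratories. They therefore asked what happens when each pair of bits is produced independently, but limited communication is possible between rounds \cite[Section 9, Question 3]{SFR}.

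Here we determine how far causal independence can be relaxed for such sources. Fix $0<\mu<\frac12$ and let $h$ be the binary entropy of $\frac12+\mu$. Suppose that Alice's device can send $c_A$ bits per round to Bob's, and Bob's can send $c_B$ bits per round to Alice's, on a fixed schedule. A qubit counts as two bits. The adversary designs the devices but does not read the links. We prove the following (see Figure~\ref{fig:phase}).
\begin{enumerate}
\item If $\max\{c_A,c_B\}>h$ and $\min\{c_A,c_B\}>0$, then every function of the outputs can be biased by an amount that does not depend on the number of rounds $n$ (Theorem~\ref{thm:attack}).
\item If $\max\{c_A,c_B\}<h$ or $\min\{c_A,c_B\}=0$, then $Rn$ bits can be extracted with vanishing error for every $R<2h$ (Theorem~\ref{thm:extract}). The error is exponentially small if one link is absent or $\mu\le\frac1{16}$. In the remaining cases our bound tends to zero only very slowly.
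\item If the links are unlimited but have a delay of $\ell$ rounds, then the optimal error is $2^{-\Theta(\ell)}$ once $n$ exceeds a constant multiple of $\ell$ (Theorem~\ref{thm:delay}).
\end{enumerate}
Communication thus costs nothing in rate until the threshold is reached, and beyond it nothing can be extracted. The threshold is set by the Shannon entropy of the source, not by its min-entropy, and it applies to each direction separately. We do not treat the case where the faster link has capacity exactly $h$ and the slower one has positive capacity.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.95]
\fill[red!12] (0,0) rectangle (4.6,3.6);
\fill[green!22] (0,0) rectangle (2,2);
\draw[dashed] (0,2)--(2,2)--(2,0);
\draw[green!55!black,line width=2pt,->] (0,0)--(4.9,0) node[right,black]{$c_A$};
\draw[green!55!black,line width=2pt,->] (0,0)--(0,3.9) node[above,black]{$c_B$};
\node[below] at (2,0) {$h$}; \node[left] at (0,2) {$h$};
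\node at (1,1) {rate $2h$}; \node at (2.9,2.8) {no extraction};
\end{tikzpicture}
\caption{\textbf{Extractable randomness as a function of the link capacities.} Every rate below $2h$ is achievable in the square and on both axes.}
\label{fig:phase}
\end{figure}

The difficulty in the lower bound is that a link of rate below one cannot report every bit as it is produced, and an extractor might exploit precisely the moments at which the devices are uninformed. We use a shared random mask to make the backlog on the link independent of the outputs. A Fourier calculation then shows that a slow stream of advice in the other direction suffices to bias any function. The difficulty on the positive side is that each string may have arbitrarily small entropy rate given the other laboratory, whereas the extractors of \cite{SFR} need the two rates to sum to more than one. We construct deterministic condensers that raise the rate even while the source leaks.

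Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:model} defines the model. Section~\ref{sec:attack} contains the attack. The condensers are built in Section~\ref{sec:cond} and used for extraction in Section~\ref{sec:extract}. Section~\ref{sec:prior} compares our results with earlier work, Section~\ref{sec:delay} applies them to distant laboratories, and Section~\ref{sec:concl} lists open questions.

\section{Preliminaries and notation}\label{sec:prelim}

All systems have finite but arbitrary dimension, and logarithms are to base $2$. We write $\omega_Z$ for the maximally mixed state. A classical register $Z$ is \emph{$\eps$-random relative to $G$} if $\frac12\|\rho_{ZG}-\omega_Z\otimes\rho_G\|_1\le\eps$. We denote the von Neumann entropy by $H$ and the min-entropy smoothed in purified distance by $H^\eps_{\min}$ \cite{Tom}. For $\alpha\in(1,2]$, the sandwiched R\'enyi entropy is defined by
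\begin{equation}\label{eq:renyi}
2^{(1-\alpha)H_\alpha(Z|G)}=\inf_{\sigma_G}\tr\Big[\Big(\sigma_G^{\frac{1-\alpha}{2\alpha}}\rho_{ZG}\,\sigma_G^{\frac{1-\alpha}{2\alpha}}\Big)^\alpha\Big],
\end{equation}
where $\sigma_G$ ranges over states. None of these entropies decreases when a channel is applied to $G$. Throughout, $0<\mu<\frac12$ is fixed, and
\[
p=\tfrac12+\mu,\qquad h=-p\log p-(1-p)\log(1-p),\qquad h_\alpha=\tfrac1{1-\alpha}\log\big(p^\alpha+(1-p)^\alpha\big).
\]
Note that $h_\alpha\to h$ as $\alpha\to1$.

We use three known extractors. Further standard facts are stated in Appendix~\ref{app}.

\begin{lemma}[Two-process extraction {\cite[Remark 5.2, Corollary 6.4]{SFR}}]\label{lem:sfr}
For $d\le m$ there is a function $\mathrm{DEOR}:\{0,1\}^m\times\{0,1\}^m\to\{0,1\}^d$ with the following property. Let $\rho_{AB}$ be pure, let $0<\eps\le\frac12$, and let $\mathcal M_{XS|A}$ and $\mathcal N_{Y|B}$ be instruments with $H^\eps_{\min}(X|SB)_{\mathcal M[\rho]}\ge k$ and $H^\eps_{\min}(Y|A)_{\mathcal N[\rho]}\ge k$. Then $\mathrm{DEOR}(X,Y)$ is $\big(16\eps+\frac32\eps^{-2}2^{d+m/2-k}\big)$-random relative to $S$.
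\end{lemma}

\begin{lemma}[Leftover hashing]\label{lem:lhl}
Let $\{g_s\}$ be functions with $m$ output bits such that $\Pr_s[g_s(x)=g_s(x')]\le(1+\xi)2^{-m}$ for all $x\ne x'$. If $H^\eps_{\min}(X|G)\ge k$ and $S$ is uniform and independent of $XG$, then $g_S(X)$ is $\big(2\eps+\frac12\sqrt{\xi+2^{m-k}}\big)$-random relative to $SG$.
\end{lemma}

This is the collision-entropy bound of \cite{TSSR}, combined with the fact that the collision entropy is at least the min-entropy \cite[Lemma A.3]{SFR}.

\begin{lemma}[Trevisan's extractor {\cite{DPVR}}]\label{lem:tre}
There is a constant $C_0$ such that, for all $t\ge2$, $m\le t$ and $0<\eps\le\frac12$, there is a function $\Tre$ with a $t$-bit input, a seed of $\lceil C_0\log^3(t/\eps)\rceil$ bits and an $m$-bit output with the following property. If $H^\eps_{\min}(X|G)\ge m+C_0\log(t/\eps)$ and $S$ is uniform and independent of $XG$, then $\Tre(X,S)$ is $3\eps$-random relative to $SG$.
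\end{lemma}

If a longer seed is supplied, we use a prefix of it.

\section{Interacting processes}\label{sec:model}

\begin{definition}[SV instrument]
A trace-preserving instrument with a one-bit outcome is an \emph{SV instrument} if its two POVM elements satisfy $(1-p)\id\le N_x\le p\id$.
\end{definition}

Equivalently, $H_{\min}(X|E)\ge-\log p$ for every input state and every reference system $E$. A sequence of SV instruments acting on a memory is therefore a quantum SV source in the sense of \cite[Definition 8.1]{SFR}.

\begin{definition}[Link]
A \emph{classical link of capacity $c$} carries $\lfloor ci\rfloor-\lfloor c(i-1)\rfloor$ bits after round $i$. A \emph{quantum link of capacity $c$} carries $\lfloor ci/2\rfloor-\lfloor c(i-1)/2\rfloor$ qubits after round $i$. Capacity $c=\infty$ means that there is no restriction. A link has \emph{delay} $\ell\ge1$ if a message sent after round $i$ can be used from round $i+\ell$ on.
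\end{definition}

The \emph{cost} of a message is its number of bits plus twice its number of qubits. Over any $t$ consecutive rounds, the total cost carried by a link lies between $ct-2$ and $ct+2$.

\begin{definition}[Strategies and optimal error]
Fix a link of capacity $c_A$ from Alice to Bob and one of capacity $c_B$ from Bob to Alice, both with delay $\ell$. A \emph{strategy} starts from an arbitrary state $\rho_{ABE}$. In round $i$, Alice and Bob each apply an SV instrument to their own memory, including the messages received, and output $X_i$ and $Y_i$. They then send parts of their new memories over the links. The system $E$ is not touched.

We let $\eps^\star(n,m)$ be the least $\eps$ for which some function $\mathrm{Ext}:\{0,1\}^{2n}\to\{0,1\}^m$ makes $\mathrm{Ext}(X^n,Y^n)$ $\eps$-random relative to $E$ for every strategy.
\end{definition}

\begin{remark}[Largest possible rate]
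The devices may output independent bits of bias $\mu$. The outputs then lie in a set of size $2^{2hn+o(n)}$ with probability $1-o(1)$. Hence $\eps^\star(n,\lfloor Rn\rfloor)\to1$ for $R>2h$, even without communication.
\end{remark}

\section{An attack above the threshold}\label{sec:attack}

In the attack, Bob reports his noise to Alice, and Alice uses what she learns to choose a sequence of signs that steer the outputs. The first lemma shows that influence in the mean-square sense can be converted into bias.

\begin{lemma}[Steering]\label{lem:steer}
Let $\Theta$ be a random variable with finite range. Let $\Theta_1,\dots,\Theta_J$ be functions of $\Theta$ such that $\Theta_{j+1}$ determines $\Theta_j$. Let $\sigma_1,\dots,\sigma_J$ be independent uniform signs, independent of $\Theta$. For a function $f(\Theta,\sigma^J)\in\{\pm1\}$, define
\[
\delta_j=\E\big[\sigma_jf\,\big|\,\Theta_j,\sigma^{j-1}\big].
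\]
Then there is a randomized rule for choosing each $\sigma_j$ from $(\Theta_j,\sigma^{j-1})$ under which the expectation of $f$ has absolute value at least $|\E f|+\frac14\sum_j\E\delta_j^2$.
\end{lemma}

\begin{proof}
Assume that $\E f\ge0$, since otherwise we can negate $f$. Put $d_j=\sigma_j\delta_j$, so that $|d_j|\le1$. Let $\tau$ be the first $j$ with $|d_1+\dots+d_j|\ge1$, or $\infty$ if there is none. Define
\[
g=\sum_{j\le\tau}d_j,\qquad g'=\sum_{j>\tau}d_j .
\]
The event $\{j\le\tau\}$ is determined by $(\Theta_j,\sigma^{j-1})$. So each sum consists of orthogonal martingale differences, and the definition of $\delta_j$ gives
\[
\E[fg]=\E g^2=\E\sum_{j\le\tau}\delta_j^2,\qquad \E[fg']=\E g'^2=\E\sum_{j>\tau}\delta_j^2 .
\]
Since $g'$ vanishes unless $\tau<\infty$, Cauchy--Schwarz gives $\E g'^2=\E[fg']\le(\Pr[\tau<\infty]\,\E g'^2)^{1/2}$. Moreover, $|g|\ge1$ whenever $\tau<\infty$. Therefore $\E g'^2\le\Pr[\tau<\infty]\le\E g^2$, and so $\E g^2\ge\frac12\sum_j\E\delta_j^2$.

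Now let $\Lambda_j=1+\frac12\sum_{i\le\min\{j,\tau\}}d_i$. This is positive, it is a function of $(\Theta_j,\sigma^j)$, and its average over $\sigma_j$ is $\Lambda_{j-1}$. We may thus choose $\sigma_j$ with probability $\Lambda_j/(2\Lambda_{j-1})$. The resulting law of $(\Theta,\sigma^J)$ has density $\Lambda_J=1+g/2$ with respect to the original one. The new expectation of $f$ is $\E f+\frac12\E g^2$.
\end{proof}

The second lemma shows that a queue served faster than it fills is empty with constant probability at every fixed time.

\begin{lemma}[Backlog]\label{lem:queue}
Let $\lambda_1,\lambda_2,\dots$ be i.i.d.\ and non-negative with $\E\lambda_i\le\beta-1$. Let $Q_0=0$ and $Q_i=\max\{0,Q_{i-1}+\lambda_i-\beta\}$. Then $\Pr[Q_i=0]\ge1/\beta$ for all $i\ge1$.
\end{lemma}

\begin{proof}
Unrolling the recursion shows that $Q_i$ has the same law as $\max_{0\le k\le i}\sum_{j\le k}(\lambda_j-\beta)$. Hence $\E Q_i\ge\E Q_{i-1}$. On the other hand, $Q_i-Q_{i-1}\le\lambda_i-\beta+\beta\,[Q_i=0]$, where the bracket denotes an indicator. Taking expectations gives $0\le-1+\beta\Pr[Q_i=0]$.
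\end{proof}

We can now prove the lower bound. By symmetry, we take Bob's link to be the fast one.

\begin{theorem}\label{thm:attack}
Suppose that $c_B>h$ and $c_A>0$, and let
\[
L=\Big\lceil\max\Big\{\ell,\ \frac5{c_B-h},\ \frac3{c_A}\Big\}\Big\rceil .
\]
Then, for every $n\ge1$,
\[
\eps^\star(n,1)\ \ge\ \frac{(2\mu)^{20L}}{16L(L+2)} .
\]
The attack needs no side information. For classical links it also needs no entanglement.
\end{theorem}

\begin{proof}
Write bits as signs and let $f:\{\pm1\}^{2n}\to\{\pm1\}$ be the extractor. By adding rounds that $f$ ignores, we may assume that the rounds form $J$ blocks of length $L$. Each block contains $2L$ \emph{positions}, one for each output bit.

Let $\beta=\lceil hL\rceil+2\le L+2$. By the choice of $L$, Bob can send $\beta$ bits and Alice can send one bit during every block. On a quantum link they use superdense coding. Anything sent during block $j$ is available at the start of block $j+2$.

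\emph{The outputs.} The devices share a uniform sign $r_u$ for each position $u$, and a uniformly random marked position $u_j$ in each block $j$. When the owner of position $u$ reaches it, the owner draws a fresh sign $e_u$ that equals $+1$ with probability $p$. For $u$ in block $j$, the output is
\[
r_ue_u\quad\text{if }u\ne u_j,\qquad\qquad r_ue_u\sigma_j\quad\text{if }u=u_j ,
\]
where $\sigma_j$ is a sign chosen earlier by Alice. Whatever the memory contains, the output takes its two values with probabilities $p$ and $1-p$. These are therefore SV instruments.

\emph{The messages.} At the end of block $i$, Bob encodes his $L$ noise signs with a prefix code of expected length at most $hL+1\le\beta-1$, and appends the codeword to a queue. During block $i+1$ he sends the first $\beta$ bits of the queue, padding with zeros if it runs empty. Alice can parse this stream because she knows which codewords have joined the queue. By Lemma~\ref{lem:queue}, with probability at least $1/\beta$ the bits sent up to the end of block $i+1$ determine all of Bob's noise in blocks $1,\dots,i$.

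Let $N_j$ consist of Alice's own noise in blocks up to $j-5$ and of the bits Bob sent in blocks up to $j-4$. This is a function of the noise in blocks up to $j-5$, and Alice knows it at the start of block $j-2$. At that time she chooses $\sigma_j$ and sends it, so that it arrives before block $j$. The signs $\sigma_1,\sigma_2$ depend on no noise and can be part of the initial state. Alice can thus implement any rule as in Lemma~\ref{lem:steer}, with
\[
\Theta=\big((r_u),(u_i),(e_u)\big),\qquad \Theta_j=\big((r_u),(u_i),N_j\big).
\]

\emph{The influence of the signs.} Let the $\sigma_j$ be uniform, and write $r_S=\prod_{u\in S}r_u$ and $e_S=\prod_{u\in S}e_u$. In terms of the Fourier coefficients of $f$, the extracted bit is
\[
\sum_S\hat f(S)\,r_S\,e_S\prod_{i:\,u_i\in S}\sigma_i .
\]
Its mean is $\hat f(\emptyset)$. Let $\Omega_{j,S}$ be the event that $u_j\in S$ and $u_i\notin S$ for all $i>j$. Then
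\[
\delta_j=\sum_S\hat f(S)\,r_S\;\E[e_S|N_j]\;[\Omega_{j,S}]\prod_{i<j:\,u_i\in S}\sigma_i .
\]
The characters $r_S$ are orthonormal and independent of all other factors. Hence
\begin{equation}\label{eq:infl}
\E\delta_j^2=\sum_S\hat f(S)^2\,\Pr[\Omega_{j,S}]\;\E\big[\E[e_S|N_j]^2\big].
\end{equation}

Fix $S\ne\emptyset$, and let $j$ be the last block that it meets. Then $\Pr[\Omega_{j,S}]\ge1/(2L)$. Split $S$ into its part $S'$ in blocks up to $j-5$ and the remainder $S''$, which has at most $10L$ positions. The noise on $S''$ is independent of $(N_j,e_{S'})$, so
\[
\E[e_S|N_j]=(2\mu)^{|S''|}\,\E[e_{S'}|N_j].
\]
With probability at least $1/\beta$, the value of $N_j$ determines $e_{S'}$. The last factor in \eqref{eq:infl} is therefore at least $(2\mu)^{20L}/\beta$. Summing over $j$ and using Parseval's identity, we obtain
\[
\sum_j\E\delta_j^2\ge\kappa\big(1-\hat f(\emptyset)^2\big),\qquad \kappa=\frac{(2\mu)^{20L}}{2L\beta}.
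\]
By Lemma~\ref{lem:steer}, Alice can make the mean of the extracted bit at least $|\hat f(\emptyset)|+\frac\kappa4(1-\hat f(\emptyset)^2)\ge\frac\kappa4$ in absolute value. Its distance from uniform is then at least $\kappa/8$.
\end{proof}

\section{Condensing a source that leaks}\label{sec:cond}

For the positive results we study a window of $w$ rounds in isolation. Its initial state $\rho_{ABF}$ is arbitrary, and $F$ is a system that the devices do not touch. We consider two classes of strategies:
\begin{itemize}
\item $\mathfrak S_c$, in which each device sends messages of total cost at most $ct+2$ over any $t$ consecutive rounds, and these arrive at once;
\item $\iso\subseteq\mathfrak S_0$, in which nothing is sent.
\end{itemize}

We always dilate the strategy. Alice receives a purification of the initial state. Every instrument is replaced by an isometry whose environment stays in the laboratory. The environment includes a coherent copy of each output bit and of each classical message sent. This changes neither the POVM elements nor the joint state of the outputs and $F$. We write $\bA$ and $\bB$ for everything on Alice's and Bob's side at the end, including the output registers, which are never modified once written. The state on $\bA\bB F$ is pure. We abbreviate $G=F\bB$.

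\begin{definition}[Condenser]
A function $\Cond:\{0,1\}^w\to\{0,1\}^m$ is an \emph{$\eps$-condenser} for a class of strategies if $H^\eps_{\min}(\Cond(X^w)|G)\ge\frac34m$ for every strategy in the class.
\end{definition}

\subsection{Entropy of an interval}

\begin{lemma}\label{lem:steps}
Let $\alpha\in(1,2]$ and let $Z$ be classical.
\begin{enumerate}
\item If $X$ is the outcome of an SV instrument acting outside $ZG$, then $H_\alpha(ZX|G)\ge H_\alpha(Z|G)+h_\alpha$.
\item Adding a message $C$ to $G$ lowers $H_\alpha(Z|G)$ by at most the cost of $C$. The same holds for $H_{\min}(Z|G)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $\sigma_G$ in \eqref{eq:renyi}, and let $P$ denote $\rho_{ZG}$ conjugated by $\sigma_G^{(1-\alpha)/2\alpha}$.

For the first claim, let $P_x$ be the corresponding operator for the part of the state with outcome $x$. Then $P_0+P_1=P$ and $(1-p)P\le P_x\le pP$. So $P_x=P^{1/2}\Lambda_xP^{1/2}$ with $\Lambda_0+\Lambda_1=\id$ and $(1-p)\id\le\Lambda_x\le p\id$. By the Araki--Lieb--Thirring inequality (Lemma~\ref{lem:facts}(a)) and the convexity of $t\mapsto t^\alpha$,
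\[
\sum_x\tr[P_x^\alpha]\le\tr\big[P^\alpha(\Lambda_0^\alpha+\Lambda_1^\alpha)\big]\le\big(p^\alpha+(1-p)^\alpha\big)\tr[P^\alpha].
\]

For the second claim, let $D=\dim C$. We have $\rho_{ZGC}\le\nu\,\rho_{ZG}\otimes\id_C$, with $\nu=1$ for classical $C$ and $\nu=D$ in general. The cost of $C$ is $\log(\nu D)$, and the claim for $H_{\min}$ follows directly. Let $P'$ be $\rho_{ZGC}$ conjugated by $\sigma_G^{(1-\alpha)/2\alpha}$. Since $t\mapsto t^{\alpha-1}$ is operator monotone,
\[
\tr[P'^\alpha]\le\nu^{\alpha-1}\tr\big[P'(P^{\alpha-1}\otimes\id_C)\big]=\nu^{\alpha-1}\tr[P^\alpha].
\]
Choosing $\sigma_{GC}=\sigma_G\otimes\omega_C$ in \eqref{eq:renyi} contributes a further factor $D^{\alpha-1}$.
\end{proof}

An interval of Alice's outputs therefore keeps some entropy, provided that too few rounds remain for her to reveal it.

\begin{corollary}\label{cor:interval}
For $0\le c<h$ there are $\delta>0$ and an integer $K\ge1/\delta$ such that the following holds for all strategies in $\mathfrak S_c$. If $I$ is an interval of $t\ge K$ rounds that is followed by at most $t/K$ rounds, then
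\[
H_{\min}^{\eps}(X_I|X_{<I}G)\ge\delta t\qquad\text{for }\eps=2^{-t/K}.
\]
\end{corollary}

\begin{proof}
Choose $\alpha$ with $h_\alpha>c$. Follow the R\'enyi entropy of the bits of $X_I$ produced so far, conditioned on $X_{<I}$, $F$ and Bob's current system. It starts at zero. It gains $h_\alpha$ for each bit and loses at most the cost of each of Alice's messages. It does not decrease when Bob acts or sends a system away. At the end it is thus at least $h_\alpha t-c(t+t/K)-2$. By Lemma~\ref{lem:facts}(b) and $t\ge K$, the smooth min-entropy is at least
\[
(h_\alpha-c)t-\frac tK\Big(c+2+\frac3{\alpha-1}\Big).
\]
Take $\delta=(h_\alpha-c)/2$ and $K$ large.
\end{proof}

\subsection{Arbitrary bias}

We first condense in the sense of von Neumann entropy. We try every possible seed on the last block of the window, and most of the results are close to uniform. Each result then serves as the seed for a separate earlier block.

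\begin{lemma}\label{lem:shannon}
Let $0\le c<h$ and $0<\eta<1$. For arbitrarily large $m$ there are $w$ and $\Cond:\{0,1\}^w\to\{0,1\}^m$ such that $H(\Cond(X^w)|G)\ge(1-\eta)m$ for all strategies in $\mathfrak S_c$.
\end{lemma}

\begin{proof}
Take $\delta,K$ from Corollary~\ref{cor:interval}. Let $\eps=\eta/20$ and $d(t)=\lceil C_0\log^3(t/\eps)\rceil$. For a large integer $v$, put
\[
r=2^{d(v)},\qquad u=r^4,\qquad w_j=(4K)^{r-j}u^2\quad(1\le j\le r),\qquad m'=\lfloor\delta u^2/2\rfloor .
\]
Split $X^w$, in order of time, into blocks $W_1,\dots,W_r,U,V$ of lengths $w_1,\dots,w_r,u,v$. Write $W=W_1\dots W_r$. For large $v$, each block is at least $K$ times as long as everything after it. By Corollary~\ref{cor:interval}, each block then has $\eps$-smooth min-entropy at least $\delta$ times its length, given $G$ and all earlier blocks.

Identify $\{1,\dots,r\}$ with $\{0,1\}^{d(v)}$, and define
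\[
T_j=\Tre(V,j)\in\{0,1\}^{d(u)},\qquad S_j=\Tre(U,T_j)\in\{0,1\}^{d(w_1)},\qquad Z_j=\Tre(W_j,S_j)\in\{0,1\}^{m'}.
\]
We have $d(u)=O(\log^9v)=o(v)$, $d(w_1)=O(r^3)=o(u)$ and $m'\le\delta w_j/2$. So for large $v$, the entropy condition of Lemma~\ref{lem:tre} holds in each of these applications. The condenser outputs $Z=Z_1\dots Z_r$, which has length $m=rm'$.

Let $J$ be a uniform index, independent of everything else. By Lemma~\ref{lem:tre}, $T_J$ is $3\eps$-random relative to $JWUG$. Applying the lemma again, $S_J$ is $6\eps$-random relative to $JWG$. In other words, $S_j$ is $\eps_j$-random relative to $WG$, where the $\eps_j$ have average at most $6\eps$. A third application shows that the state of $Z_jS_jW_{<j}G$ is within trace distance $\eps_j+3\eps$ of $\omega_{Z_j}\otimes\omega_{S_j}\otimes\rho_{W_{<j}G}$. By Lemma~\ref{lem:facts}(c),
\[
H(Z_j|S_jW_{<j}G)\ge m'-2(\eps_j+3\eps)m'-2 .
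\]

The seeds $S_j$ are correlated with each other, but they are all functions of the short string $UV$. Also, $Z_{<j}$ is a function of $W_{<j}UV$. Conditioning on the classical string $UV$ lowers an entropy by at most $u+v\le2u$. Hence
\begin{align*}
H(Z|G)&\ge\sum_jH(Z_j|Z_{<j}UVG)\ge\sum_jH(Z_j|W_{<j}UVG)\\
&\ge\sum_j\big(H(Z_j|S_jW_{<j}G)-2u\big)\ge r\big((1-18\eps)m'-2-2u\big).
\end{align*}
Since $u=o(m')$, this is at least $(1-\eta)m$ for large $v$.
\end{proof}

\begin{proposition}\label{prop:cond}
\leavevmode
\begin{enumerate}
\item For $0\le c<h$ and $0<\eps<1$, there are $\eps$-condensers for $\mathfrak S_c$ with arbitrarily long output.
\item There is $\gamma>0$ such that, for all large $w$, there is a $2^{-\gamma w}$-condenser for $\iso$ with input length $w$ and output length at least $\gamma w$.
\end{enumerate}
\end{proposition}

\begin{proof}
For the first claim, apply Lemma~\ref{lem:shannon} with $\eta=\eps^2/8$. By Lemma~\ref{lem:facts}(d), the $\eps$-smooth min-entropy of the output is at least $\frac78m-\eps^{-2}+\log(1-\eps^2)$. This exceeds $\frac34m$ for large $m$.

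For the second claim, fix a function $\{0,1\}^{w_0}\to\{0,1\}^{m_0}$ from Lemma~\ref{lem:shannon} with $c=0$ and $\eta=\frac18$. Apply it to each of $t=\lfloor w/w_0\rfloor$ consecutive blocks. Since nothing is sent, we may let Bob finish first, after which $G$ is not touched. Each block is a channel on Alice's memory. Its output has entropy at least $\frac78m_0$ given any reference system and for any input state, because $F$ was arbitrary in Lemma~\ref{lem:shannon}. Entropy accumulation (Lemma~\ref{lem:facts}(e)) gives smooth min-entropy at least $\frac34m_0t$, with smoothing parameter $2^{-\gamma w}$ for a small $\gamma>0$.
\end{proof}

\subsection{Exponentially small error for small bias}

When $\mu$ is small, Alice's last bits can be used directly as a seed. They may depend on the string being hashed, and they are produced while the devices interact, so Lemma~\ref{lem:lhl} does not apply to them as it stands. We compare state vectors instead.

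\begin{proposition}\label{prop:small}
Let $\mu\le\frac1{16}$ and $0\le c<h$. There is $\gamma>0$ such that, for all large $w$, there is a $2^{-\gamma w}$-condenser for $\mathfrak S_c$ with input length $w$ and output length at least $\gamma w$.
\end{proposition}

\begin{proof}
Take $\delta,K$ from Corollary~\ref{cor:interval}. Let $v=10a$ for an integer $a$, and let $w_j=(2K)^{101-j}v$ for $1\le j\le100$. Take $a$ as large as possible such that $X^w$ ends in consecutive blocks $W_1,\dots,W_{100},V$ of lengths $w_1,\dots,w_{100},v$. Then $v=\Theta(w)$.

Read a $v$-bit seed as $s=(s_1,s_2)\in\mathbb F_{2^{5a}}^2$, and read a block $x$ as a polynomial over this field. Its degree is bounded independently of $a$. Let $g_s(x)$ be the first $a$ bits of $s_2\,x(s_1)$. Distinct blocks collide with probability at most $2^{-a}+O(2^{-5a})$. Define
\[
Z^{(s)}=g_s(W_1)\dots g_s(W_{100}),
\]
which has length $m=10v$. The condenser outputs $Z=Z^{(V)}$.

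\emph{Before the last block.} Let $G_0$ consist of $F$ and Bob's system just before the last $v$ rounds. Corollary~\ref{cor:interval}, applied to the experiment stopped at that time, gives $H_{\min}^{2^{-v}}(W_j|W_{<j}G_0)\ge v$ for every $j$. Let $S$ be an independent uniform seed. By Lemma~\ref{lem:lhl} with $\xi=O(2^{-4a})$, the string $g_S(W_j)$ is $O(2^{-2a})$-random relative to $SW_{<j}G_0$. We add up these errors over $j$. It follows that $Z^{(s)}$ is $\eps_s$-random relative to $G_0$, where
\[
2^{-v}\sum_s\eps_s=O(2^{-v/5}).
\]

Let $\psi_s$ be the global state vector at that time, with $Z^{(s)}$ computed coherently into an extra register $Z$. We may enlarge Alice's system by an idle ancilla. Uhlmann's theorem and the Fuchs--van de Graaf inequality then give a purification $\phi_s$ of $\omega_Z\otimes\rho_{G_0}$ with $\|\psi_s-\phi_s\|^2\le2\eps_s$.

\emph{The last block.} Let $\mathcal V$ be the isometry describing the last $v$ rounds of both devices. Let $\Pi_s$ project Alice's output registers onto $V=s$. Each of her $v$ outcomes has probability at most $p$ on every state, so $\mathcal V^*\Pi_s\mathcal V\le p^v\id$. Define
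\[
\Psi=\sum_s\Pi_s\mathcal V\psi_s,\qquad\Phi=\sum_s\Pi_s\mathcal V\phi_s .
\]
The vector $\Psi$ is the true final state, with the condenser's output in $Z$. The projectors $\Pi_s$ are mutually orthogonal, and so
\[
\|\Psi-\Phi\|^2\le p^v\sum_s2\eps_s=O\big((1+2\mu)^v\,2^{-v/5}\big).
\]
This is exponentially small because $1+2\mu\le\frac98<2^{1/5}$.

It remains to bound the entropy of $\Phi$. In $\phi_s$ we have $H_{\min}(Z|G_0)=m$. By Lemma~\ref{lem:steps} and $c<1$, the marginal of $\mathcal V\phi_s$ on $ZG$ is at most $2^{v+2-m}\,\id_Z\otimes\sigma^s_G$ for some state $\sigma^s_G$. The projectors $\Pi_s$ act on a system that is traced out. Hence
\[
\Phi_{ZG}\le2^{v+2-m}\,\id_Z\otimes\sum_s\sigma_G^s=2^{2v+2-m}\,\id_Z\otimes\bar\sigma_G ,
\]
where $\bar\sigma_G$ is the average of the states $\sigma^s_G$. For large $v$ we have $\|\Phi\|\ge\frac12$. The state $\Phi/\|\Phi\|$ is within purified distance $\|\Psi-\Phi\|$ of $\Psi$, and it has $H_{\min}(Z|G)\ge m-2v-4\ge\frac34m$.
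\end{proof}

\section{Extraction below the threshold}\label{sec:extract}

We use a final window to produce a seed, and then use the seed to extract the entropy of all earlier rounds.

\begin{lemma}[Producing a seed]\label{lem:seed}
Let $\Cond:\{0,1\}^w\to\{0,1\}^m$ be an $\eps$-condenser for $\mathfrak S_c$ or for $\iso$. Then, for every strategy in that class, the $\lfloor m/8\rfloor$-bit string
\[
D=\mathrm{DEOR}\big(\Cond(X^w),\Cond(Y^w)\big)
\]
is $18\max\{\eps,2^{-m/24}\}$-random relative to $F$.
\end{lemma}

\begin{proof}
Let $\eps'=\max\{\eps,2^{-m/24}\}$. We may assume that $\eps'\le\frac12$. Both classes are symmetric in Alice and Bob and allow any initial state, so
\[
H^{\eps'}_{\min}(\Cond(X^w)|F\bB)\ge\tfrac34m,\qquad H^{\eps'}_{\min}(\Cond(Y^w)|F\bA)\ge\tfrac34m .
\]
Reading the output registers of the \emph{final} pure state is a pair of causally independent processes, one on $\bA F$ and one on $\bB$. We apply Lemma~\ref{lem:sfr} to them with $S=F$. The error is at most $16\eps'+\frac32\eps'^{-2}2^{-m/8}\le18\eps'$.
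\end{proof}

\begin{lemma}[Using the seed]\label{lem:stretch}
For $0<\theta<h$ there is a constant $C$ such that the following holds for arbitrary links and all $d,t\ge1$. There is a function of $(D,X^t,Y^t)$ with at least $\theta(2t-d)-C\sqrt t$ output bits such that, whenever the $d$-bit string $D$ is $\eps$-random relative to $X^tY^tE$, the output is $(\eps+C2^{-d/C})$-random relative to $E$.
\end{lemma}

\begin{proof}
The string $X_1Y_1\dots X_tY_t$ is produced by SV instruments acting on the joint memory of both devices and the links. Starting from its end, cut it into blocks $U_0,U_1,\dots$ of lengths $d,d+1,\dots$. There are $O(\sqrt t)$ blocks, and at most $d+O(\sqrt t)$ bits are left over.

Let $E_i$ consist of $E$ and all bits that precede $U_i$ in time. By Lemma~\ref{lem:steps}, $H_\alpha(U_i|E_i)\ge h_\alpha(d+i)$. Choose $\alpha$ with $h_\alpha>\theta$. Multiplication by a seed in $\mathbb F_{2^{d+i}}$, followed by truncation, is a hash family with $\xi=0$. By Lemmas~\ref{lem:facts}(b) and~\ref{lem:lhl}, an independent uniform seed of $d+i$ bits thus extracts $\lceil\theta(d+i)\rceil$ bits from $U_i$. These are $O(2^{-\gamma(d+i)})$-random relative to the seed and $E_i$, for some $\gamma>0$.

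Keep a pool of bits, initially equal to $D$. In step $i$, hash $U_i$ with the first $d+i$ bits of the pool as the seed, and append the result to the pool. The pool is always long enough, because each step adds at least one bit. If the pool is $\eps'$-random relative to $U_iE_i$ before step $i$, then afterwards it is $(\eps'+O(2^{-\gamma(d+i)}))$-random relative to $E_i=U_{i+1}E_{i+1}$. The errors form a geometric series, and the final pool is the output.
\end{proof}

This gives the counterpart of Theorem~\ref{thm:attack}.

\begin{theorem}\label{thm:extract}
Suppose that $\max\{c_A,c_B\}<h$ or $\min\{c_A,c_B\}=0$. Then, for classical or quantum links of any delay and every $0<R<2h$,
\[
\lim_{n\to\infty}\eps^\star(n,\lfloor Rn\rfloor)=0 .
\]
If in addition $\min\{c_A,c_B\}=0$ or $\mu\le\frac1{16}$, then $\eps^\star(n,\lfloor Rn\rfloor)\le2^{-\Omega(n)}$.
\end{theorem}

\begin{proof}
A receiver can simulate a delay by waiting, so we may assume that $\ell=1$. Fix $\theta$ with $R/2<\theta<h$.

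Suppose first that $c=\max\{c_A,c_B\}<h$. The last $w$ rounds form a strategy in $\mathfrak S_c$, with $F=X^{n-w}Y^{n-w}E$. Given a target error, Proposition~\ref{prop:cond} and Lemma~\ref{lem:seed} provide a window length $w$, independent of $n$, and a seed as long and as accurate as we wish. Lemma~\ref{lem:stretch} with $t=n-w$ then yields $2\theta n-O(\sqrt n)\ge Rn$ bits within the target error, for large $n$.

If also $\mu\le\frac1{16}$, use Proposition~\ref{prop:small} with $w=\lfloor\zeta n\rfloor$. The seed then has length $\Theta(w)$ and error $2^{-\Omega(w)}$. For a sufficiently small constant $\zeta>0$, Lemma~\ref{lem:stretch} still yields $Rn$ bits, now with error $2^{-\Omega(n)}$.

Finally, suppose that one link is absent, say $c_B=0$. Let $w=\lfloor\zeta n\rfloor$ and $t=n-2w$. Alice does not depend on Bob. We may therefore first run Alice up to round $t+w$ and Bob up to round $t$, and hand Bob all her messages so far. From this state, Alice's rounds $t+w+1,\dots,n$ and Bob's rounds $t+1,\dots,t+w$ need no further communication. They form a strategy in $\iso$ with $F=X^tY^tE$. The second part of Proposition~\ref{prop:cond}, followed by Lemmas~\ref{lem:seed} and~\ref{lem:stretch}, again gives $Rn$ bits with error $2^{-\Omega(n)}$.
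\end{proof}

\begin{remark}[One-way communication]
Arbitrary communication in one direction is harmless. But if the forward capacity exceeds $h$, then by Theorem~\ref{thm:attack} any positive capacity in the reverse direction prevents extraction.
\end{remark}

\section{Relation to prior work}\label{sec:prior}

\subsection{Classical sources}

Santha and Vazirani \cite{SV} showed that nothing can be extracted from a single SV source. Beigi, Etesami and Gohari \cite{BEG} treated generalized SV sources and used martingales with stopping times in their analysis. In the impossibility results of these papers, the adversary sees the whole history before choosing the law of the next symbol. Lemma~\ref{lem:steer} follows this tradition. In Theorem~\ref{thm:attack}, however, neither device needs to know the other's recent outputs, and no link needs to carry one bit per round. The recursion in Lemma~\ref{lem:queue} is Lindley's \cite{Lin}.

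Extraction from two \emph{communicating} classical SV sources goes back to Vazirani \cite{Vaz}. For classical devices, fixing the transcript makes the two strings independent again. One can then extract below the threshold with the non-explicit two-source extractors of Chor and Goldreich \cite{CG}. We know of no earlier matching impossibility result. Theorem~\ref{thm:attack} supplies one, and it is already valid in that classical setting.

\subsection{Entangled sources}

For entangled devices, fixing the transcript does not restore independence. Aggarwal, Boddu, Jain and Obremski \cite{ABJO} showed that the inner product is secure against an adversary that uses entanglement and communication. The idea of working with the purified final state of the interaction, as in Lemma~\ref{lem:seed}, is used there and by Boddu, Jain and Kapshikar \cite{BJK}.

The inner-product bounds of \cite{ABJO} and the bounds of \cite{SFR} require $k_1+k_2>n$ for the two min-entropies. Applied to the raw strings, with the entropy estimate of Lemma~\ref{lem:steps}, they cover the region $c_A+c_B<2h-1$. This region is empty for $\mu\ge0.39$. Theorem~\ref{thm:extract} covers the whole square $\max\{c_A,c_B\}<h$ for every $\mu<\frac12$, and it reaches the optimal rate. On the other hand, those earlier results hold for general min-entropy sources, whereas we use the round structure.

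\subsection{Condensers}

Gavinsky and Pudl\'ak \cite{GP} showed that SV sources cannot be condensed without error. With error, deterministic condensers for classical block sources were given by Doron, Moshkovitz, Oh and Zuckerman \cite{DMOZ} and by Goodman, Li and Zuckerman \cite{GLZ}. Their entropy gaps are much smaller than ours, but they do not consider quantum memory or interactive quantum leakage. We borrow two classical techniques. Running an extractor on all seeds to obtain mostly uniform rows is standard in multi-source extraction; see, for example, \cite{Rao}. Extracting backwards through a sequence of blocks is due to \cite{CG,NZ}.

\section{Application: distant laboratories in continuous operation}\label{sec:delay}

Suppose that distance is the only protection between the devices. Then the links are unlimited, and their delay $\ell$ is the number of rounds that fit into one light-crossing time. The setting of \cite{SFR} corresponds to $n\le\ell$. For $n\gg\ell$, most pairs of rounds are timelike separated, although every short stretch of the run is spacelike separated. One might hope that combining many such stretches drives the error to zero. It does not.

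\begin{theorem}\label{thm:delay}
Let $c_A=c_B=\infty$ and $0<R<2h$. There is a constant $C$, depending only on $\mu$ and $R$, such that for all $\ell\ge1$ and $n\ge C\ell$,
\[
2^{-C\ell}\ \le\ \eps^\star(n,1)\ \le\ \eps^\star(n,\lfloor Rn\rfloor)\ \le\ C\,2^{-\ell/C}.
\]
\end{theorem}

\begin{proof}
The first inequality is Theorem~\ref{thm:attack} with $L=\ell$. The second follows by discarding output bits.

For the third, we may assume that $\ell$ is large, by increasing $C$. Hand every message sent up to round $n-\ell$ to its receiver. Later messages arrive too late to be used, so the last $\ell$ rounds form a strategy in $\iso$ with $F=X^{n-\ell}Y^{n-\ell}E$. Proposition~\ref{prop:cond} and Lemma~\ref{lem:seed} give a seed of length $\Theta(\ell)$ with error $2^{-\Omega(\ell)}$. Lemma~\ref{lem:stretch}, with $R/2<\theta<h$, yields $2\theta n-O(\ell+\sqrt n)\ge Rn$ bits with error $O(2^{-\Omega(\ell)})$.
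\end{proof}

\begin{remark}[Separation in a single window]
The upper bound uses spacelike separation only during the last $\ell$ rounds. The lower bound holds even if it is maintained throughout. Up to the constant in the exponent, one separated window is therefore as good as any number of them.
\end{remark}

\section{Conclusions and outlook}\label{sec:concl}

For quantum SV sources joined by fixed-rate links, causal independence can be weakened to the requirement that each device produces entropy faster than it can transmit information, or that one of them cannot transmit at all. Apart from the boundary case, no weaker condition on the capacities suffices. When distance is the only protection, the length of the run determines how many bits can be extracted, and the light-crossing time determines their quality.

Several questions remain open.
\begin{enumerate}
\item Is the error exponentially small throughout the square $\max\{c_A,c_B\}<h$ when $\mu>\frac1{16}$? The window in Lemma~\ref{lem:shannon} is so long that our proof gives no useful rate of convergence there.
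\item What happens when $\max\{c_A,c_B\}=h$ and $\min\{c_A,c_B\}>0$?
\item What is the exact exponent in Theorem~\ref{thm:delay}, and does entanglement change it?
\item In a strongly connected network of three or more devices, is extraction possible whenever no single device has enough incoming capacity to learn all the noise?
\end{enumerate}

\appendix
\section{Technical lemmas}\label{app}

\begin{lemma}\label{lem:facts}
Let $Z$ be an $m$-bit register and let $0<\eps<1$.
\begin{enumerate}
\item[(a)] (Araki--Lieb--Thirring \cite{Ara}.) For $P,\Lambda\ge0$ and $\alpha\ge1$,
\[
\tr\big[(P^{1/2}\Lambda P^{1/2})^\alpha\big]\le\tr[P^\alpha\Lambda^\alpha].
\]
\item[(b)] (Smoothing \cite{Tom,DFR}.) For $\alpha\in(1,2]$,
\[
H^\eps_{\min}(Z|G)\ge H_\alpha(Z|G)-\frac{\log(2/\eps^2)}{\alpha-1}.
\]
\item[(c)] (Continuity \cite{Win}.) If $\frac12\|\rho_{ZG}-\rho'_{ZG}\|_1\le\eps'$, then $|H(Z|G)_\rho-H(Z|G)_{\rho'}|\le2\eps'm+2$.
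\item[(d)] (Substate theorem \cite[Theorem 1]{JN}, applied to $\rho_{ZG}$ and $\omega_Z\otimes\rho_G$.)
\[
H^\eps_{\min}(Z|G)\ge m-\frac{m-H(Z|G)+1}{\eps^2}+\log(1-\eps^2).
\]
\item[(e)] (Entropy accumulation \cite[Theorem 4.4]{DFR}.) Let $m$-bit strings $Z_1,\dots,Z_t$ be produced by a sequence of channels acting on a memory, and let $G$ be a system that they do not touch. Suppose that each channel satisfies $H(Z_i|G')\ge k$ for every joint state of its input and a reference system $G'$. Then
\[
H^\eps_{\min}(Z^t|G)\ge tk-2\log(1+2^{m+1})\sqrt{t\,(1-2\log\eps)} .
\]
\end{enumerate}
\end{lemma}

\end{document}
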